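# Model Selection in Stochastic Bandits with a Greedy Master

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the model selection guarantee of Pacchiano et al. (2020a) for contextual stochastic bandits. Suppose that one of $M$ base algorithms has regret at most $cn^\alpha$ after $n$ rounds, with high probability. The guarantee is that a master with parameter $\eta$ can achieve regret $\tilde O(M/\eta+T\eta+Tc^{1/\alpha}\eta^{(1-\alpha)/\alpha})$ without knowing $c$, $\alpha$, or which base is the good one. We obtain it with a simpler master, which credits every base with one fictitious reward and then follows the highest average. The proof consists of one inequality per base and a maximal inequality for a single martingale. It uses no smoothing, mirror descent, restarts or misspecification tests. It also removes the logarithmic factors, and the tuned bound is optimal up to a constant.

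## 1 Introduction

A practitioner with a bandit problem usually has several algorithms to choose from, and each has a guarantee only under its own assumptions. For example, LinUCB is appropriate when rewards are linear in the context, while UCB may learn faster when the context is irrelevant. Choosing an exploration rate raises the same difficulty. In online model selection, a master algorithm makes this choice by deciding in every round which base algorithm to follow. The obstacle is that a base with low rewards may be unsuitable, or may just need more data.

Agarwal et al. (2017) address the problem with CORRAL, a mirror descent master for bases that satisfy a stability condition. Pacchiano et al. (2020a) show that in stochastic environments a high probability regret bound for one base is enough. If this bound is $cn^\alpha$ and fails with probability $\delta$, their main result (Theorem 4.4 and Corollary 4.5 of the March 2020 version) gives regret

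$$\tilde O\Big(\frac M\eta+T\eta+Tc^{1/\alpha}\eta^{\frac{1-\alpha}{\alpha}}\Big)+\delta T. \tag{1}$$

Tuning $\eta$ turns the first term into $\tilde O(cM^{1-\alpha}T^\alpha)$. Their proof builds on the analysis of CORRAL, smooths each base by replaying its past policies, and restarts bases whose sampling probability falls. An appendix adds a known suboptimal policy and a test for dropping bases.

Later work avoids mirror descent. Abbasi-Yadkori et al. (2020) give a very short analysis of regret balancing, but their master needs the regret bound of the good base as input, and the guarantee is of order $cMT^\alpha$. Pacchiano et al. (2020b) and Cutkosky et al. (2021) balance candidate regret bounds and test them for misspecification. Pacchiano et al. (2024) estimate these bounds from data and obtain $\tilde O(cM\sqrt T+c^2\sqrt{MT})$ for $\alpha=1/2$. The simplest earlier proof of the whole trade-off (1) that we know is due to Cutkosky et al. (2020). It uses shifted confidence bounds, concentration for every base, an elimination test, and polylogarithmically many copies of each base to guess $c$ and $\alpha$.

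In this work we show that a greedy rule achieves (1). The master stores two numbers per base and runs no tests. The proof needs concentration only for the good base, and never bounds how often any base is played. As in Cutkosky et al. (2020), the simplification comes from changing the master: we prove the same guarantee under weaker hypotheses, and make no claim about the iterates of Stochastic CORRAL.

The rule itself is familiar from ordinary bandits and reinforcement learning. It is a form of optimistic initialization (Sutton and Barto, 2018; Szita and Lőrincz, 2009), and is close to the inflated sample mean policy of Cowan and Katehakis (2015). Zhou et al. (2026) study regularized greedy rules for Bernoulli arms through the minima of their scores. Two steps of our proof are also borrowed. Examining the last round in which each base is played follows Abbasi-Yadkori et al. (2020). Integrating the tail of the lowest index of the best arm follows the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9). Our contribution is the observation that these ingredients give (1) for arbitrary learning bases.

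## 2 Problem statement

There are $M$ base algorithms $\mathcal B_1,\dots,\mathcal B_M$. In round $t\in[T]$ the master picks a base $i_t$, which proposes a policy $\pi_t$. Let $\mathcal F_{t-1}$ contain all randomness up to this point. A context $x_t\sim\mathcal D$ is then drawn independently of $\mathcal F_{t-1}$, an action $a_t\sim\pi_t(x_t)$ is played, and the reward is

$$g_t=f(x_t,a_t)+\xi_t .$$

We assume that $|f|\le1$ and that the noise is conditionally 1-sub-Gaussian: $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1},x_t,a_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. In particular, $\xi_t$ has conditional mean zero and conditional variance at most one.

Write $f(x,\pi)=\mathbb E_{a\sim\pi(x)}f(x,a)$. Let $\pi^*$ be an optimal policy in the benchmark class, with value $\mu=\mathbb E_{x\sim\mathcal D}f(x,\pi^*)$. The instantaneous regret is $r_t=f(x_t,\pi^*)-f(x_t,\pi_t)$, and the regret of the master is

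$$R(T)=\mathbb E\sum_{t=1}^T r_t=T\mu-\mathbb E\sum_{t=1}^T g_t .$$

Let $\Delta=\sup f-\inf f$. Then $r_t\le\Delta\le2$, and $\Delta\le1$ when the mean rewards lie in $[0,1]$.

## 3 Greedy Master

This section describes the master and states its guarantee informally. The analysis is in Section 4.

### 3.1 Algorithm

Let $\mathbb T_{t,j}=\{s<t: i_s=j\}$ be the set of rounds before $t$ in which base $j$ was played, and let $N_{t,j}=|\mathbb T_{t,j}|+1$. The index of a base is its average reward, counting one fictitious reward of size $1+2/\eta$:

$$I_{t,j}=\frac1{N_{t,j}}\Big(1+\frac2\eta+\sum_{s\in\mathbb T_{t,j}}g_s\Big). \tag{2}$$

> **Algorithm 1** Greedy Master
>
> **Input:** base algorithms $\mathcal B_1,\dots,\mathcal B_M$, parameter $\eta>0$.
>
> For $t=1,\dots,T$:
> 1. Choose $i_t\in\arg\max_j I_{t,j}$.
> 2. Play the policy of $\mathcal B_{i_t}$ and observe $(x_t,a_t,g_t)$.
> 3. Pass this observation, unweighted, to $\mathcal B_{i_t}$ only.

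To see why the master needs no regret bounds, note that a sublinear bound $cn^\alpha$ lies below a line $1/\eta+\varepsilon n$ of small slope $\varepsilon$. The fictitious reward pays for the intercept. Paying for the slope would add the same $\varepsilon$ to every index, which does not change the maximizer. Hence $\varepsilon$, the only quantity that depends on $c$ and $\alpha$, need not be known.

**Theorem 3.1 (Informal).** *If some base has regret at most $cn^\alpha$ for all $n\le T$ with high probability, then Algorithm 1 has regret $O(M/\eta+T\eta+Tc^{1/\alpha}\eta^{(1-\alpha)/\alpha})$. For $\alpha\ge1/2$ and $c\ge 1$, a suitable $\eta$ gives $O(cM^{1-\alpha}T^\alpha)$.*

## 4 Regret Analysis

Section 4.1 states the hypothesis on the good base. Section 4.2 splits the regret into two terms and bounds the first. Section 4.3 bounds the second and concludes.

### 4.1 Boundedness

**Definition 4.1.** Let $U:[0,\infty)\to[0,\infty)$ be nondecreasing. Base $i$ is *$(U,\delta)$-bounded* if the event

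$$\mathcal E=\Big\{\sum_{s\in\mathbb T_{t,i}}r_s\le U(|\mathbb T_{t,i}|)\ \text{ for all }t\in[T]\Big\}$$

has probability at least $1-\delta$.

This is the boundedness hypothesis of Pacchiano et al. (2020a), with the dependence of $U$ on $\delta$ suppressed. In the usual model, where the law of a reward depends only on the context and the action, it is enough that the base has this guarantee when run alone. Indeed, $i_t$ is chosen before $x_t$ is drawn, so we may generate a solo run of $\mathcal B_i$ in advance and reveal its next round whenever $i$ is selected. Under the master, the base then sees an initial segment of that run.

From now on we fix a $(U,\delta)$-bounded base $i$. Nothing is assumed about the others.

### 4.2 Regret decomposition

Let $\theta=\min_{t\in[T]}I_{t,i}$ be the lowest index that base $i$ ever has. Then

$$R(T)=\mathbb E\Big[\underbrace{T\theta-\sum_{t=1}^Tg_t}_{\mathrm I}\Big]+\mathbb E\big[\underbrace{T(\mu-\theta)}_{\mathrm{II}}\big]. \tag{3}$$

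Term I is small because a base is played only when its index is at least $\theta$.

**Lemma 4.1.** $\mathbb E[\mathrm I]\le 3M/\eta+\frac54T\eta$.

*Proof.* Consider a base $j$ that is played $n_j\ge1$ times in total, and let $\tau_j$ be its last round. Then $N_{\tau_j,j}=n_j$, and the greedy choice gives $I_{\tau_j,j}\ge I_{\tau_j,i}\ge\theta$. By (2),

$$n_j\theta-\sum_{t:\,i_t=j}g_t\ \le\ \frac2\eta+(1-g_{\tau_j})\ \le\ \frac3\eta+\frac\eta4(1-g_{\tau_j})^2,$$

where the second step uses $y\le1/\eta+\eta y^2/4$. Now sum over the bases that are played. The $n_j$ add up to $T$ and the rounds $\tau_j$ are distinct, so

$$\mathrm I\le\frac{3M}\eta+\frac\eta4\sum_{t=1}^T(1-g_t)^2 .$$

Finally, $\mathbb E(1-g_t)^2=\mathbb E(1-f(x_t,a_t))^2+\mathbb E\xi_t^2\le5$. ∎

### 4.3 Main results

The index of base $i$ can fall below $\mu$ because of its regret or because of noise. We set $1/\eta$ of the fictitious reward against each cause. For the noise, define

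$$z_t=\mu-g_t-r_t,\qquad W=\max_{t\in[T]}\ \frac1{N_{t,i}}\Big(\sum_{s\in\mathbb T_{t,i}}z_s-\frac1\eta\Big).$$

**Lemma 4.2.** $\mathbb E[W]\le\frac32\eta$.

This follows from the standard bound on the probability that a martingale crosses a line. The proof is in Appendix A.

Let $\sigma$ be the first round with $I_{\sigma,i}=\theta$, and set $\rho=T/N_{\sigma,i}\in[1,T]$.

**Lemma 4.3.** $\mathbb E[\mathrm{II}]\le\mathbb E[\rho\,U(T/\rho)-\rho/\eta]+\frac32T\eta+\Delta\delta T$.

*Proof.* Write $N=N_{\sigma,i}$. Using (2), then $\mu\le1$ and $\mu-g_s=r_s+z_s$,

$$N(\mu-\theta)=\mu-1-\frac2\eta+\sum_{s\in\mathbb T_{\sigma,i}}(\mu-g_s)\le\Big(\sum_{s\in\mathbb T_{\sigma,i}}r_s-\frac1\eta\Big)+\Big(\sum_{s\in\mathbb T_{\sigma,i}}z_s-\frac1\eta\Big).$$

The sum of the $r_s$ is at most $U(N)$ on $\mathcal E$, and is always at most $\Delta N$. The last bracket is at most $NW$. Multiplying by $\rho=T/N$ gives

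$$\mathrm{II}\le\rho\,U(T/\rho)-\frac\rho\eta+\Delta T\,\mathbf 1\{\mathcal E^c\}+TW .$$

Take expectations and apply Lemma 4.2. ∎

**Theorem 4.4.** *If some base is $(U,\delta)$-bounded, then for every $\eta>0$ Algorithm 1 satisfies*

$$R(T)\le\frac{3M}\eta+3T\eta-\mathbb E\Big[\frac\rho\eta-\rho\,U(T/\rho)\Big]+\Delta\delta T .$$

*Proof.* Substitute Lemmas 4.1 and 4.3 into (3). ∎

For polynomial $U$, the negative term lets us eliminate $\rho$.

**Corollary 4.5.** *If some base is $(U,\delta)$-bounded with $U(n)=cn^\alpha$ and $\alpha\in(0,1]$, then for every $\eta>0$,*

$$R(T)\le\frac{3M}\eta+3T\eta+Tc^{1/\alpha}\eta^{\frac{1-\alpha}\alpha}+\Delta\delta T .$$

*If also $\alpha\ge1/2$ and $c\ge1$, the choice $\eta=M^\alpha/(cT^\alpha)$ gives*

$$R(T)\le7cM^{1-\alpha}T^\alpha+\Delta\delta T .$$

The calculation is in Appendix B.

**Comparison with the original statement.** For $U(n)=cn^\alpha$, Theorem 4.4 of Pacchiano et al. (2020a) reads

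$$R(T)\le O\Big(\frac{M\ln T}\eta+T\eta\Big)-\mathbb E\Big[\frac{\rho_*}{40\eta\ln T}-2\rho_*U(T/\rho_*)\log T\Big]+\delta T .$$

Here $\rho_*$ is internal to CORRAL: it is the reciprocal of the smallest probability assigned to the good base. Our $\rho$ takes its place, and both disappear in the corollary. Theorem 4.4 above has the same form without the logarithms. It holds for every nondecreasing $U$, and it needs neither their smoothness condition nor a known suboptimal policy.

The remaining two differences are normalizations. Their term $\delta T$ charges regret one per round on the failure event, which is the case $\Delta=1$. Their smoothing step (Proposition 4.7) requires $U(n)$ to exceed $8\sqrt n$ times a logarithmic factor, where we ask only that $c\ge1$ in the tuned bound.

## 5 Lower bound

The tuned bound cannot be improved by more than a constant. The reason is that the good base may be indistinguishable from the others during its first $T/M$ calls. This section is not needed for the upper bound.

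**Theorem 5.1.** *Let $M\le T$, $\alpha\in(0,1]$, $c>0$ and $U(n)=cn^\alpha$. Consider any master that follows one base per round and learns about a base only by playing it. There is a problem with a $(U,0)$-bounded base on which*

$$R(T)\ge\tfrac14\min\{T,\ cM^{1-\alpha}T^\alpha\}.$$

The proof, a standard indistinguishability argument, is in Appendix C.

## 6 Applications

The two applications in Pacchiano et al. (2020a) use the master only through (1), so Algorithm 1 can be substituted in both.

### 6.1 UCB and LinUCB

Take $M=2$, $\delta=1/T$ and $\alpha=1/2$. In a $k$-armed environment UCB is bounded with $c=\tilde O(\sqrt k)$, and in a $d$-dimensional linear environment LinUCB is bounded with $c=\tilde O(d)$ (Abbasi-Yadkori et al., 2011). By Corollary 4.5, Algorithm 1 has regret $\tilde O(1/\eta+Tk\eta)$ in the first case and $\tilde O(1/\eta+Td^2\eta)$ in the second.

### 6.2 Choosing an exploration rate

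Let the bases be copies of $\epsilon$-greedy whose exploration constants lie on a geometric grid of logarithmic size. Suppose one copy is bounded with $U(n)=cn^\alpha$, $c\ge1$, $\alpha\in[1/2,1]$ and $\delta\le1/T$. Then the tuned master has regret $\tilde O(cT^\alpha)$.

## 7 Conclusions

The model selection guarantee of Stochastic CORRAL follows from two facts about a greedy master. Every base earns at least the lowest index of the good base per round, up to a one-time cost, and that index stays close to the optimal value. The argument relies on the optimal value being the same in every round, so it does not replace CORRAL in adversarial environments.

## A Proof of Lemma 4.2

We use two textbook facts (see Lattimore and Szepesvári, 2020, Chapters 3 and 5).

- *Hoeffding's lemma.* If $Y$ has mean zero and lies in an interval of length 2, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$.
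- *Ville's maximal inequality.* If $(X_t)$ is a nonnegative supermartingale with $X_1=1$, then $\mathbb P(\max_tX_t\ge a)\le1/a$ for all $a>0$.

By definition,

$$z_t=[\mu-f(x_t,\pi^*)]+[f(x_t,\pi_t)-f(x_t,a_t)]-\xi_t .$$

Integrate out $\xi_t$, then $a_t$, then $x_t$, using Hoeffding's lemma for the two brackets. This gives $\mathbb E[e^{\lambda z_t}\mid\mathcal F_{t-1}]\le e^{3\lambda^2/2}$.

Fix $u>0$ and take $\lambda=2u/3$, so that $3\lambda^2/2=\lambda u$. Since $i_t$ is $\mathcal F_{t-1}$-measurable,

$$X_t=\exp\Big(\lambda\sum_{s\in\mathbb T_{t,i}}(z_s-u)\Big)$$

is a supermartingale with respect to $(\mathcal F_{t-1})_{t\ge1}$, and $X_1=1$. If $W>u$, then $X_t>e^{\lambda/\eta}$ for some $t$. Ville's inequality gives $\mathbb P(W>u)\le e^{-2u/(3\eta)}$, and so

$$\mathbb E[W]\le\int_0^\infty e^{-2u/(3\eta)}\,du=\tfrac32\eta .\qquad∎$$

## B Proof of Corollary 4.5

Since $x^{1-\alpha}y^\alpha\le x+y$ for $x,y\ge0$,

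$$\rho\,U(T/\rho)=\Big(\frac\rho\eta\Big)^{1-\alpha}\Big(Tc^{1/\alpha}\eta^{\frac{1-\alpha}\alpha}\Big)^\alpha\le\frac\rho\eta+Tc^{1/\alpha}\eta^{\frac{1-\alpha}\alpha}.$$

Together with Theorem 4.4, this proves the first claim.

For $\eta=M^\alpha/(cT^\alpha)$, both $M/\eta$ and $Tc^{1/\alpha}\eta^{(1-\alpha)/\alpha}$ equal $cM^{1-\alpha}T^\alpha$. If $M\le T$, then $T\eta=M^\alpha T^{1-\alpha}/c$ is no larger, because $\alpha\ge1/2$ and $c\ge1$. If $M>T$, the second claim follows from $R(T)\le2T$. ∎

## C Proof of Theorem 5.1

Let $n=\lfloor T/M\rfloor$ and $\varepsilon=\min\{1,cn^{\alpha-1}\}$. There are two actions, with deterministic rewards $0$ and $\varepsilon$. In problem $j$, base $j$ switches from the first action to the second after $n$ calls, and all other bases always play the first action. The regret of base $j$ after $l$ calls is $\varepsilon\min\{l,n\}\le cl^\alpha$, so it is $(U,0)$-bounded.

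Fix the internal randomness of the master and run it with bases that never switch. Let $w_j$ be the number of rounds before call $n+1$ to base $j$, with $w_j=T$ if there is no such call. The run in problem $j$ agrees with this run for $w_j$ rounds, so its regret is at least $\varepsilon w_j$.

Calling $k$ bases $n$ times each takes $kn\le T$ rounds, so the $k$-th smallest $w_j$ is at least $kn$. The average of the $w_j$ is therefore at least $n(M+1)/2\ge T/4$. Averaging over the randomness of the master, some problem $j$ has $R(T)\ge\varepsilon T/4$. The claim follows because $n^{\alpha-1}\ge(T/M)^{\alpha-1}$. ∎
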